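# On Convergence of Adaptive Policies in Non-stationary Stochastic Optimization With Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard way to adapt to unknown non-stationarity is to schedule recurring bursts of large exploration, so the actions never settle down even when nothing changes. We ask whether an adaptive policy can converge, and how fast. For smooth and strongly concave objectives, we give a policy with dynamic regret $\tilde O(d^{2/3}V_T^{1/3}T^{2/3}+d\sqrt T)$ for an unknown variation budget $V_T$. In a stationary environment its actions converge almost surely at the optimal rate $t^{-1/4}$, up to logarithms. For other measures of change, convergence has a price. The fastest rate compatible with adaptivity is $t^{-3/16}$ for the path length of the maximizers and $t^{-1/8}$ for the number of changes. These thresholds follow from upper and lower bounds on the whole trade-off, which match up to logarithms in every fixed dimension.

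## 1. Introduction

In stochastic optimization with bandit feedback, a policy chooses an action $x_t\in\mathcal X\subseteq\mathbb R^d$ in each period $t$ and observes a reward $y_t$ with mean $f_t(x_t)$. When all $f_t$ equal one function with maximizer $x^*$, the classical goal is that $x_t\to x^*$ almost surely (Kiefer and Wolfowitz 1952, Blum 1954). When the functions change, Besbes et al. (2015) measure performance by the dynamic regret
$$
R_T=\mathbb E\Big[\sum_{t=1}^T f_t(x_t^*)-f_t(x_t)\Big],\qquad x_t^*=\arg\max_{x\in\mathcal X}f_t(x).
$$
Three common measures of change are
$$
V_T=\sum_{t<T}\|f_{t+1}-f_t\|_\infty,\qquad P_T=\sum_{t<T}\|x^*_{t+1}-x_t^*\|,\qquad S_T=\sum_{t<T}\mathbf 1\{f_{t+1}\ne f_t\}.
$$
For smooth and strongly concave functions, Wang (2022) shows that the optimal regret $\tilde O(V_T^{1/3}T^{2/3}+\sqrt T)$ can be attained without knowing $V_T$.

**The convergence problem.** Wang's policy combines a gradient method with the multi-scale sampling framework of Wei and Luo (2021). The gradient method uses shrinking perturbations, and on a fixed function its actions converge. The framework destroys this property. It keeps launching fresh copies of the method, and each copy begins with perturbations of constant size, even if initialized at the maximizer. A seller using the policy in a stable market would never stop posting prices far from the optimum.

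The large perturbations have a purpose. Probes of size $t^{-1/4}$ cannot notice even a large change that lasts much less than $\sqrt t$ periods. We therefore ask: *can a policy adapt to unknown non-stationarity and still converge when the environment is stationary? If so, how fast?*

**Existing results.** The bound of Wang (2022, Theorem 1) is $\tilde O(d^2V_T^{1/3}T^{2/3}+d^{3/2}\sqrt T)$. Liu et al. (2025) obtain the rates $d^{2/3}V_T^{1/3}T^{2/3}$ and $d\sqrt{S_TT}$, with matching lower bounds, when the budgets are known. For unknown budgets they use a bandit-over-bandit layer, which adds regret. Liu et al. (2024) study guarantees that hold for every action played, in stationary bandits and reinforcement learning. We know of no earlier policy that is both convergent and optimally adaptive, and of no lower bound relating the two properties.

**Our contributions.** We determine the fastest almost sure convergence rate that is compatible with adaptivity to each measure.

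| Unknown measure | Optimal regret (plus $\sqrt T$) | Fastest compatible rate for $\lVert x_t-x^*\rVert$ |
|---|---|---|
| $V_T$ | $V_T^{1/3}T^{2/3}$ | $t^{-1/4}$ |
| $P_T$ | $P_T^{2/5}T^{3/5}$ | $t^{-3/16}$ |
| $S_T$ | $S_T^{1/2}T^{1/2}$ | $t^{-1/8}$ |

The rate $t^{-1/4}$ is already the minimax rate for locating the maximizer of a fixed function (Shamir 2013). So adaptivity to $V_T$ costs nothing in convergence. The policy that shows this also improves the leading dimension factor in Wang's bound from $d^2$ to the known-budget value $d^{2/3}$.

More generally, fix $d$ and $a\in[0,1/4]$. Consider policies that, on a fixed function, have regret $\tilde O(\sqrt T)$ and converge at rate $t^{-a}$. Their best worst-case regret against $N$ changes, with all maximizers within distance $\epsilon$ of one point, is of order
$$
\sqrt T+\min\Big\{T\epsilon^2,\ \sqrt{NT}+\min\big\{NT^{2a},\ (N\epsilon^2T^{3/2+2a})^{1/3}\big\}\Big\}
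$$
up to subpolynomial factors (Theorems 1 and 2).

The upper bound rests on one observation. Changes that are too short to be detected individually still make nearby gradient estimates positively correlated. A quadratic statistic can therefore measure their total cost without locating any of them.

### 1.1. Assumptions and notations

The sequence $f_1,f_2,\dots$ is fixed in advance. We use the setting of Wang (2022), with the noise model made explicit.

1. *(Bounded rewards and domain.)* The set $\mathcal X$ is compact and convex, with diameter at most $D$. Given the past and $x_t=x$, the reward $y_t\in[-1,1]$ has mean $f_t(x)$ and a law that depends only on $(t,x)$.
2. *(Smoothness.)* Each $f_t$ is twice continuously differentiable, with $-\nabla^2f_t\preceq LI$.
3. *(Strong concavity.)* $-\nabla^2f_t\succeq\sigma I$ for some $\sigma>0$.
4. *(Interior maximizer.)* For some $c_0\in(0,1)$, each $x_t^*$ lies in the convex set $\mathcal Z=\{x:\mathbb B(x,c_0)\subseteq\mathcal X\}$.

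The policy knows $D,L,\sigma,c_0$. It knows neither the horizon nor any measure of change. Norms and balls are Euclidean, $\Pi_{\mathcal Z}$ is the projection onto $\mathcal Z$, and $\kappa=L/\sigma$. The letters $C,c$ denote positive constants depending only on $D,L,\sigma,c_0$. The notation $\tilde O$ hides such constants and powers of $\ln T$.

### 1.2. Other related works

Randomly scheduled exploration on many time scales is used by Auer et al. (2019), Wei and Luo (2021), and Suk and Kpotufe (2022), and in pricing by Jiang and Zhao (2026). Our random activation of windows and our Test 1 follow this line. Zhang (2026) adapts to the number of switches in adversarial bandits by doubling a learning rate once local tests have gathered enough evidence. We double a perturbation radius in the same spirit. Fixed steps along batched gradient estimates are taken from Wang (2022).

Quadratic statistics and sparse mixture priors are classical in minimax signal detection (Baraud 2002, Ingster and Suslina 2003). Foster et al. (2019) use a quadratic estimate for model selection in contextual bandits, exploiting the fact that an error can be measured faster than it can be corrected. Tuning stochastic approximation by the agreement of successive gradient estimates goes back to Kesten (1958).

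## 2. Adaptivity, convergence and jump counts

This section defines the two properties and collects standard tools. Write $W_{0,T}=S_T$, $W_{1,T}=P_T$ and $W_{2,T}=V_T$. For $p\in\{0,1,2\}$ put
$$
\beta_p=\frac{2}{4+p},\qquad a_p=\frac{2+p}{16}.
$$

**Definition 1.** A policy is *$p$-adaptive* if $R_T\le T^{o(1)}\big(\sqrt T+W_{p,T}^{\beta_p}T^{1-\beta_p}\big)$ uniformly over environments. It *converges at rate $t^{-a}$* if, in every stationary environment and for every $b<a$, $t^b\|x_t-x^*\|\to0$ almost surely.

These regret rates cannot be improved even when the budget is known. See Besbes et al. (2015), Liu et al. (2025), and Step 1 in the proof of Theorem 2.

We handle the three measures together. The *jump count* $N_J(\epsilon)$ of a time interval $J$ is the least $N$ such that $J$ splits into $N+1$ intervals, on each of which the maximizers have diameter at most $\epsilon$. We write $N_T$ for $N_{[1,T]}$.

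**Lemma 1.** For all $\epsilon>0$, $N_T(\epsilon)\le\min\{S_T,\ P_T/\epsilon,\ 2V_T/(\sigma\epsilon^2)\}$.

*Proof.* Split $[1,T]$ greedily. If a new interval starts at $t$, some $s$ in the preceding interval has $\|x_s^*-x_t^*\|>\epsilon$. The ranges $[s,t)$ are disjoint. Each contains a change and contributes at least $\epsilon$ to $P_T$. Each also contributes at least $\sigma\epsilon^2/2$ to $V_T$, because
$$
2\|f_s-f_t\|_\infty\ge f_s(x_s^*)-f_s(x_t^*)+f_t(x_t^*)-f_t(x_s^*)\ge\sigma\epsilon^2.\qquad\square
$$

A *probe of radius $\rho\le c_0$* at $z\in\mathcal Z$ draws $v_t$ uniformly from the unit sphere, plays $x_t=z+\rho v_t$, and records $\hat g_t=(d/\rho)y_tv_t$. The following facts are known.

**Lemma 2.** Let $\ell>0$.

(a) (Flaxman et al. 2005.) The mean $g_t$ of $\hat g_t$ is the average of $\nabla f_t$ over $\mathbb B(z,\rho)$. Hence $\|g_t-\nabla f_t(z)\|\le L\rho$. Also, $\xi_t=\hat g_t-g_t$ has norm at most $2d/\rho$.

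(b) (Pinelis 1994, Theorem 3.5.) Let $X_i$ be martingale differences in a Euclidean space, with $\|X_i\|\le b_i$ for constants $b_i$. With probability at least $1-2e^{-\ell}$, $\|\sum_iX_i\|\le(2\ell\sum_ib_i^2)^{1/2}$.

(c) (Chernoff bound.) Let $X$ be a sum of independent $[0,1]$-valued variables. With probability at least $1-2e^{-\ell}$, $\mathbb EX/2-\ell\le X\le2\mathbb EX+\ell$.

## 3. Main results

We first describe the policy, then analyze one of its stages, and finally derive the convergence and regret guarantees. The regret is expressed through
$$
\Phi_a(N,\epsilon,T)=\min\Big\{T\epsilon^2,\ d\sqrt{NT}+\min\big\{dNT^{2a},\ (d^2N\epsilon^2T^{3/2+2a})^{1/3}\big\}\Big\},
$$
which is non-decreasing in each argument.

### 3.1. A gradient ascent algorithm with small probes

The policy keeps a center $z$ and a radius $h$. A *tracker* probes at radius $h$ and moves the center whenever a recent gradient average is significant. Several *testers* probe around the same center and never move it. They check whether the tracker's cumulative error is much larger than the cost of exploring at radius $h$. If it is, $h$ is doubled.

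---

**Algorithm 1.** Input: $a\in[0,1/4]$ and a large constant $A=A(D,L,\sigma,c_0)$. Start from any $z\in\mathcal Z$.

For $n=1,2,4,\dots$, *epoch* $n$ consists of periods $n,\dots,2n-1$. At its start, set
$$
\ell=\lceil A\ln(2n)\rceil,\qquad h=\sqrt d\,n^{-1/4},\qquad\delta=\min\{c_0,\sqrt d\,n^{-a}\},\qquad w(\rho,k)=\frac{\ell d}{\rho\sqrt k}+L\rho .
$$
While $h\le c_0$, run a *stage* with radius $h$. When a test fails, double $h$ and begin a new stage. If $h>c_0$, play $z$ for the rest of the epoch. The center is kept across stages and epochs, and all recorded data are discarded.

Within a stage, periods are dealt cyclically to $\ell^2$ threads. One thread is the tracker. There is one tester for each pair $(\rho,B)$ with
$$
\rho\in\{h,2h,4h,\dots\},\quad\rho\le\max\{h,\delta\},\qquad B\in\{1,2,4,\dots\},\quad B\le nh^2/\rho^2 .
$$
The remaining threads play $z$.

*Tracker.* Probe at $z$ with radius $h$ and append $\hat g_t$ to a list. Suppose that for some $k$ the average $\bar g$ of the last $k$ entries has $\|\bar g\|\ge3\kappa\,w(h,k)$. Then, for the least such $k$, *move* to $z\leftarrow\Pi_{\mathcal Z}(z+\bar g/L)$ and empty the list.

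*Tester $(\rho,B)$.* Put $q=h^2/\rho^2$, $m=qn/B$ and $\nu=\ell^3d^2\sqrt m/\rho^2$. Group the thread's periods into consecutive *windows* of $B$ periods, and make each window *active* independently with probability $q$. In an active window, probe at the current center with radius $\rho$. Otherwise play the center. The following tests range over the tester's completed active windows $I$.

- **Test 1** fails if at least $\ell^8nh^4/d^2$ of them satisfy $\|\frac1B\sum_{t\in I}\hat g_t\|\ge2w(\rho,B)$.
- **Test 2** fails if $U:=\frac1B\sum_I\sum_{s,t\in I,\,s\ne t}\langle\hat g_s,\hat g_t\rangle\ge\nu+\ell^8nh^2$.

---

There are at most $(1+\log_2n)^2<\ell^2$ testers, and an epoch has at most $\ell$ stages. All radii used are at most $c_0$, so all actions are feasible. For $a=1/4$ every tester has $\rho=h$ and $q=1$, so there is no random scheduling at all.

### 3.2. Analysis of a single stage

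Fix a stage with radius $h$ that starts at period $t_0$ of epoch $n$, and condition on the earlier history. For the analysis, let the stage continue to the end of the epoch whatever the tests say. The true stage is an initial segment of this continuation.

Let $z_t$ be the center when $x_t$ is chosen, and put $e_t=\|z_t-x_t^*\|$. The constants $C,c$ in this subsection do not depend on $A$, so we may assume that $\ell$ exceeds any of them. We often use
$$
nh^4\ge d^2,\qquad nh^2\ge1,\qquad m\ge1 .
$$

The path $(z_t)$ is determined by the tracker's probes. By Assumption 1, conditionally on those probes the activations are still independent with their stated probabilities. Given the activations as well, the testers' estimates $\hat g_t$ are independent with means $g_t$. We apply Lemma 2 to the testers under this conditioning.

Parts (b) and (c) of Lemma 2 are used at most $8n^2\ell^2$ times per stage. For large $A$, all uses in an epoch therefore succeed with probability at least $1-n^{-2}$. We call this the *good event* of the epoch, and Lemmas 3 and 4 are statements on it.

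In particular, consider any $k$ consecutive tracker probes, or the first $k$ probes of an active window, and let $\rho$ be their radius. By Lemma 2(a,b),
$$
\Big\|\sum_t\xi_t\Big\|\le\frac{\ell d\sqrt k}{\rho},\qquad\Big\|\frac1k\sum_t\big(\hat g_t-\nabla f_t(z_t)\big)\Big\|\le w(\rho,k).\tag{1}
$$

The first lemma shows that large tracking errors occupy few intervals, on each of which the center is still. Put $\Lambda=8\kappa^2$.

**Lemma 3.** Let $K$ be an interval of the stage, and let $u\in\mathcal Z$ satisfy $\|x_t^*-u\|\le\epsilon$ on $K$. Put $r_t=\|z_t-u\|$.

1. A move that uses only probes from $K$ changes the distance $r$ to at most $\max\{(1-\frac1{4\kappa})r,\ 6\kappa\epsilon\}$.
2. The set $\{t\in K:r_t>\Lambda(\epsilon+h)\}$ is a disjoint union of at most $\ell$ intervals. On each of them $z_t$ is constant and $\sum_tr_t^2\le C\ell^4d^2/h^2$.

*Proof.* We have $\nabla f_t(z)=-H_t(z-x_t^*)$ for some matrix with $\sigma I\preceq H_t\preceq LI$. Let $\bar\nabla$ be an average of $\nabla f_t(z)$ over periods in $K$, and let $r=\|z-u\|$. Then $\bar\nabla$ is within $L\epsilon$ of $-\bar H(z-u)$, where $\sigma I\preceq\bar H\preceq LI$. Hence
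$$
\sigma r-L\epsilon\le\|\bar\nabla\|\le L(r+\epsilon),\qquad\|z+\bar\nabla/L-u\|\le(1-1/\kappa)r+\epsilon.\tag{2}
$$

At a move, (1) gives $\|\bar g-\bar\nabla\|\le w$ and $\|\bar\nabla\|\ge2\kappa w$, where $w=w(h,k)$. Thus $w/L\le(r+\epsilon)/(2\kappa)$. Projection does not increase the distance to $u$, so the new distance is at most $(1-\frac1{2\kappa})r+\frac32\epsilon$. This proves part 1.

The moves cut $K$ into intervals with constant center. Part 1 applies to every move in $K$ after the first. So at most $2+4\kappa\ln(D/h)\le\ell$ of these intervals have $r>\Lambda(\epsilon+h)$.

Take such an interval, and let $k$ count its tracker probes other than the last. Its length is at most $(k+2)\ell^2$. If $k\ge1$, those $k$ probes did not cause a move, so (1) and (2) give
$$
\sigma r\le L\epsilon+4\kappa\,w(h,k)\le\frac{\sigma r}2+\frac{4\kappa\ell d}{h\sqrt k}.
$$
Thus $kr^2\le C\ell^2d^2/h^2$. Since $r\le D$ and $h<1$, part 2 follows. $\square$

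The next lemma shows that a failed test justifies a larger radius, and that passed tests certify small regret.

**Lemma 4.** For each period $\tau$ of the stage there is an $\epsilon\ge h$ with the following properties, where $J=[t_0,\tau]$ and $N=N_J(\epsilon)$.

1. If some test fails at the end of period $\tau$, then $N\ge1$ and $nh^2\le\Phi_a(N,\epsilon,n)$.
2. If no test fails at that time, then $\sum_{t\in J}\big(f_t(x_t^*)-f_t(x_t)\big)\le\ell^{16}\big(nh^2+\Phi_a(N,\epsilon,n)\big)$.

*Proof.* Put $\mathcal E=\sum_{t\in J}e_t^2$.

*Step 1: the dominant scale.* For each $\epsilon\in\{h,2h,4h,\dots\}$, split $J$ into $N_J(\epsilon)+1$ pieces as in the definition of the jump count. Apply Lemma 3 to each piece, with $u$ one of its maximizers. Call a resulting interval an *$\epsilon$-run* if $2\Lambda\epsilon<r_t\le7\Lambda\epsilon$ on it. Let $E_\epsilon$ be $\epsilon^2$ times the total length of the $\epsilon$-runs.

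Every period with $3\Lambda\epsilon<e_t\le6\Lambda\epsilon$ lies in an $\epsilon$-run. Runs exist only for $\epsilon<D$, hence for at most $C\ln(2n)$ scales. Fix an $\epsilon$ that maximizes $E_\epsilon$, and write $E=E_\epsilon$ and $N=N_J(\epsilon)$. There are at most $\ell(N+1)$ runs at this scale, and
$$
\mathcal E\le\ell(nh^2+E),\qquad E\le n\epsilon^2,\qquad E\le C\ell^5(N+1)d^2/h^2.\tag{3}
$$
All these objects are determined by the tracker's probes. Since $d^2/h^2\le nh^2$, the last inequality shows that $E\ge\ell^6nh^2$ forces $N\ge1$.

*Step 2: the quadratic statistic.* Fix a tester. By Lemma 2(c), it has at most $2m+\ell+1\le2\ell m$ active windows in $J$, counting an unfinished one. The squared radii of its probes therefore sum to at most
$$
2\ell mB\rho^2=2\ell nh^2.\tag{4}
$$
Below, sums over $I$ range over completed active windows. Put
$$
G_I=\sum_{t\in I}g_t,\qquad Q=\frac1B\sum_I\|G_I\|^2,\qquad Y=\frac1B\sum_I\sum_{t\in I}\|g_t\|^2 .
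$$
We have $\|g_t\|\le L(e_t+\rho)$. By the Cauchy–Schwarz inequality and (4),
$$
Q\le BY\le2L^2\Big(\sum_I\sum_{t\in I}e_t^2+2\ell nh^2\Big).\tag{5}
$$
Expanding $\hat g_t=g_t+\xi_t$ gives
$$
U=Q-Y+\frac2B\sum_I\sum_{t\in I}\langle\xi_t,G_I-g_t\rangle+\frac2B\sum_I\sum_{t\in I}\Big\langle\xi_t,\sum_{s\in I,\,s<t}\xi_s\Big\rangle .
$$

The first noise term is a sum of independent centered variables. Also, $\sum_{t\in I}\|G_I-g_t\|^2\le B\|G_I\|^2+\sum_{t\in I}\|g_t\|^2$. By Lemma 2(b), the term has absolute value at most
$$
\frac d\rho\sqrt{32\ell(Q+Y)}\le\frac{Q+Y}2+\frac{16\ell d^2}{\rho^2}.
$$

In the second noise term, replace a summand by zero whenever its inner sum has norm above $\ell d\sqrt B/\rho$. By (1), this changes nothing on the good event. The result is a martingale with at most $2\ell mB$ increments, each bounded by $4\ell d^2/(\rho^2\sqrt B)$. By Lemma 2(b), its absolute value is at most $8\ell^2d^2\sqrt m/\rho^2$. Altogether,
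$$
\tfrac12Q-\tfrac32Y-\nu\le U\le\tfrac32Q+\nu.\tag{6}
$$

*Step 3: proof of part 1.* By (1), a window counted by Test 1 has $\|\frac1B\sum_{t\in I}\nabla f_t(z_t)\|\ge\ell d/(\rho\sqrt B)$. Since $\|\nabla f_t(z_t)\|\le Le_t$, it satisfies $\sum_{t\in I}e_t^2\ge d^2/\rho^2$. At most $\mathcal E\rho^2/d^2$ completed windows have this last property. By Lemma 2(c), at most $2\mathcal Eh^2/d^2+\ell$ of them are active. So a failure of Test 1 implies $\mathcal E\ge c\ell^8nh^2$. By (5) and (6), a failure of Test 2 implies the same.

Now (3) gives $E\ge\ell^6nh^2$, so $N\ge1$. The last inequality in (3) then gives $nh^4\le d^2N$. Together with $h\le\epsilon$, this yields
$$
nh^2\le\min\{n\epsilon^2,d\sqrt{Nn}\}\le\Phi_a(N,\epsilon,n).
$$

*Step 4: what Test 1 certifies.* Suppose that no test fails. We claim that
$$
E\le\ell^{14}\big(nh^2+\Phi_a(N,\epsilon,n)\big).\tag{7}
$$
Since $E\le n\epsilon^2$, we may assume
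$$
E>\ell^{14}\big(nh^2+d\sqrt{Nn}\big).\tag{8}
$$
Then $N\ge1$, and there are at most $2\ell N$ runs.

Let $\rho$ be the largest tester radius with $\rho^2\le E/(\ell^{11}n)$. The radius $h$ qualifies by (8). With $q=h^2/\rho^2$, we have
$$
\rho\le\epsilon,\qquad qE\ge\ell^{11}nh^2.\tag{9}
$$
Let $B_1$ be the least power of two that is at least $\ell^3d^2/(\rho\epsilon)^2$. This quantity exceeds $1$, because $\rho<1$ and $\epsilon<D$. For every power of two $B\le B_1$,
$$
\frac{qn}B\ge\frac{qE}{B\epsilon^2}\ge\frac{Eh^2}{2\ell^3d^2}\ge\frac{\ell^{11}nh^4}{2d^2}.\tag{10}
$$
In particular, $(\rho,B)$ is a tester.

Call a window *informative* if it lies inside an $\epsilon$-run. By (2), such a window satisfies
$$
\Big\|\frac1B\sum_{t\in I}\nabla f_t(z_t)\Big\|\ge2\Lambda\sigma\epsilon-L\epsilon\ge15L\epsilon.\tag{11}
$$
A run of length $\lambda$ contains at least $\lambda/(\ell^2B)-2$ windows. So there are at least $E/(\ell^2B\epsilon^2)-4\ell N$ informative windows. Put
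$$
B_2=\frac{E}{8\ell^3N\epsilon^2}.
$$
If $B\le\min\{B_1,B_2\}$, their number is at least $E/(2\ell^2B\epsilon^2)$. Lemma 2(c) and (10) then give
$$
\#\{\text{active informative windows}\}\ge\frac{qE}{8\ell^2B\epsilon^2}.\tag{12}
$$

Suppose that $B_1\le B_2$. We have $w(\rho,B_1)\le\epsilon/\sqrt\ell+L\epsilon\le2L\epsilon$. By (1) and (11), Test 1 of tester $(\rho,B_1)$ counts every active informative window. By (10) and (12), there are at least $\ell^9nh^4/(16d^2)$ of them. The test then fails, a contradiction.

Hence $B_2<B_1$, which gives $E\rho^2<16\ell^6d^2N$. If $\rho\le\delta/2$, then $2\rho$ is a tester radius, so $4\rho^2>E/(\ell^{11}n)$. This would give $E^2<64\ell^{17}d^2Nn$, contrary to (8). Therefore
$$
\rho>\delta/2,\qquad E\le64\ell^6d^2N/\delta^2.\tag{13}
$$
If $\delta=c_0$, then (13) and $E\le nD^2$ give $E^2\le C\ell^6d^2Nn$, again contrary to (8). So $\delta=\sqrt d\,n^{-a}$.

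*Step 5: what Test 2 certifies.* By (8), $N\le n$ and $\epsilon<D$, we have $B_2\ge2\ell^{10}$. Let $B$ be the largest power of two not exceeding $B_2$, and consider tester $(\rho,B)$.

By (9), (11) and Lemma 2(a), each active informative window has $\|G_I\|\ge BL\epsilon$. Thus (12) gives
$$
Q\ge\frac{L^2qE}{8\ell^2}.
$$
To bound $Y$, apply Lemma 2(c) to the activations, weighted by $\sum_{t\in I}e_t^2/(BD^2)\in[0,1]$. This gives
$$
\frac1B\sum_I\sum_{t\in I}e_t^2\le\frac{2q\mathcal E}B+\ell D^2 .
$$
We have $\mathcal E\le2\ell E$ and $B\ge\ell^{10}$. So (5) and (9) yield $Y\le C\ell^{-9}qE$.

Since Test 2 passes, $U\le\nu+\ell^8nh^2\le\nu+\ell^{-3}qE$. Comparing with (6), we obtain
$$
qE\le C\ell^2\nu=C\ell^5\frac{d^2}{\rho^2}\sqrt{\frac{qn}B}.
$$
Square this inequality and use $B>B_2/2$, $\rho>\delta/2$ and $h^2\ge d/\sqrt n$. The result is
$$
E^3\le C\ell^{13}\frac{d^4nN\epsilon^2}{h^2\delta^2}\le C\ell^{13}d^2N\epsilon^2n^{3/2+2a}.
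$$
Also, (13) reads $E\le64\ell^6dNn^{2a}$. With $E\le n\epsilon^2$, these two bounds prove (7).

Finally, smoothness gives $f_t(x_t^*)-f_t(x_t)\le L(e_t^2+\|x_t-z_t\|^2)$. Summing (4) over the threads, the regret on $J$ is at most $L(\mathcal E+2\ell^3nh^2)$. Part 2 now follows from (3) and (7). $\square$

### 3.3. Convergence and dynamic regret upper bound

Let $\omega_t$ be the diameter of $\{x_s^*:t/4\le s\le t\}$.

**Theorem 1.** For every $a\in[0,1/4]$ and every environment, Algorithm 1 has the following properties.

1. Almost surely, for all sufficiently large $t$,
$$
\|x_t-x_t^*\|\le C\big(\omega_t+\sqrt d\,t^{-a}+\sqrt d\,t^{-1/4}\ln^3t\big).
$$
2. For every $T$,
$$
R_T\le\tilde O\Big(d\sqrt T+\sup_{\epsilon>0}\Phi_a\big(N_T(\epsilon),\epsilon,T\big)\Big).
$$

*Proof.* For part 1, the Borel–Cantelli lemma shows that almost surely the good event holds in all late epochs. Let $t$ lie in a late epoch $n$. Put $u=x_t^*$, $\omega=\omega_t$, $r_s=\|z_s-u\|$ and $\bar h=\sqrt d\,(n/2)^{-1/4}$. We may assume $\omega\le c_0/2$, since otherwise the claim follows from $\|x_t-x_t^*\|\le D$.

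The maximizers on $[n/2,t]$ have diameter at most $\omega$. By Lemma 4(1), a test can fail in this range only at a radius $h<\omega$. So every stage radius in the range is at most $\max\{\bar h,2\omega\}\le c_0$.

Some stage of epoch $n/2$ has length at least $n/(2\ell)$. Apply Lemma 3(2) to it with $\epsilon=\omega$. There are two cases.

- The stage contains a period $s$ with $r_s\le\Lambda(\omega+h)$.
- The stage contains an interval of length at least $n/(2\ell^2)$ on which $r_s^2\le C\ell^6d^2/(nh^2)\le C\ell^6\bar h^2$.

In both cases $r_s\le C(\omega+\ell^3\bar h)$ for some $s\in[n/2,n)$. Lemma 3(1) applies to all later moves up to time $t$, so $r_t\le\max\{r_s,6\kappa\omega\}$. Since $\|x_t-z_t\|\le\max\{\bar h,2\omega,\delta\}$, part 1 follows.

For part 2, let $\Psi$ be the supremum in the statement. Consider an epoch $n\le T$, truncated at time $T$, on its good event. By Lemma 4(1), every value of $h$ that is reached satisfies $nh^2\le d\sqrt T+4\Psi$.

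Apply Lemma 4(2) to each stage without its last period. Each stage then has regret $\tilde O(d\sqrt T+\Psi)$. The periods with $h>c_0$ cost at most $2n\le2nh^2/c_0^2$ in total. Failure of the good event adds at most $2/n$ in expectation. Summing over stages and epochs proves the claim. $\square$

**Corollary 1.** Let $p\in\{0,1,2\}$ and $0<a\le a_p$. Algorithm 1 converges at rate $t^{-a}$ and is $p$-adaptive, with
$$
R_T\le\tilde O\big(d\sqrt T+(d^2W_{p,T})^{\beta_p}T^{1-\beta_p}\big).
$$

*Proof.* Convergence follows from Theorem 1(1). Write $\beta=\beta_p\in[1/3,1/2]$ and $N=N_T(\epsilon)$. Only $\epsilon<D$ matters, and Lemma 1 gives $N\epsilon^p\le CW_{p,T}$. We bound each minimum by a weighted geometric mean. Since $p\beta=2-4\beta$,
$$
\min\{T\epsilon^2,d\sqrt{NT}\}\le(T\epsilon^2)^{1-2\beta}(d^2NT)^\beta=(d^2N\epsilon^p)^\beta T^{1-\beta}.
$$
Put $X=d^2NT^{2a}$. The weights $(3\beta-1)/2$ and $3(1-\beta)/2$ give
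$$
\min\{X,(X\epsilon^2T^{3/2})^{1/3}\}\le(d^2N)^\beta\,\epsilon^{1-\beta}\,T^{2a\beta+3(1-\beta)/4}.
$$
This is at most $C(d^2N\epsilon^p)^\beta T^{1-\beta}$, because $1-\beta\ge p\beta$ and $2a_p\beta=(1-\beta)/4$. $\square$

**Remark 1.** Convergence does not require exact stationarity. For $a>0$, the actions converge almost surely whenever the maximizers do. This includes every sequence with $\sup_TV_T<\infty$.

## 4. Trade-off between convergence and dynamic regret

We now show that the function $\Phi_a$ and the exponents $a_p$ cannot be improved. Let $\mathcal X$ be the unit ball, let rewards take values in $\{-1,1\}$, and put
$$
\phi_\theta(x)=\frac{\theta\,x(1)}2-\frac{\|x\|^2}4,\qquad|\theta|\le\frac12,
$$
where $x(1)$ is the first coordinate. These functions satisfy our assumptions with $\sigma=L=c_0=1/2$, and $|\phi_\theta|\le1/2$. The regret of an action $x$ is $\frac14\|x-(\theta,0,\dots,0)\|^2$. Let $\mathcal F(N,\epsilon)$ be the set of sequences $(\phi_{\theta_t})$ with $|\theta_t|\le\epsilon$ and at most $N$ changes.

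**Theorem 2.** Suppose that on the constant sequence $\phi_0$ a policy satisfies
$$
R_T\le R\qquad\text{and}\qquad\mathbb P\Big(\max_{T/2<t\le T}\|x_t\|\le\delta\Big)\ge\frac12 .
$$
Then for all integers $128\le N\le T$ and all $0<\epsilon\le1/2$, some sequence in $\mathcal F(N,\epsilon)$ has
$$
R_T\ge c\,\min\Big\{T\epsilon^2,\ \sqrt{NT}+\min\Big\{\frac N{\delta^2},\ \Big(\frac{N\epsilon^2T^2}{\delta^2R}\Big)^{1/3}\Big\}\Big\},
$$
where $c>0$ is an absolute constant.

The policy may know $T$, $N$ and $\epsilon$. For $R=\sqrt T$ and $\delta=T^{-a}$, the bound is $\Phi_a(N,\epsilon,T)$ without the factors of $d$. Conversely, Theorem 1 gives regret $\tilde O(d\sqrt T+\Phi_a(N,2\epsilon,T))$ on $\mathcal F(N,\epsilon)$. This establishes the trade-off stated in the introduction. For example, convergence at rate $t^{-1/4}$ raises the optimal regret against $S$ changes from $\sqrt{ST}$ to $\min\{S\sqrt T,S^{1/3}T^{2/3}\}$.

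*Proof of Theorem 2.* Put
$$
\Gamma_0=\min\{T\epsilon^2,\sqrt{NT}\},\qquad\Gamma=\min\Big\{T\epsilon^2,\ \frac N{\delta^2},\ \Big(\frac{N\epsilon^2T^2}{\delta^2R}\Big)^{1/3}\Big\}.
$$
It suffices to prove the lower bounds $c\Gamma_0$ and $c\Gamma$ separately.

*Step 1: the bound $c\Gamma_0$.* This is the usual two-point argument, and it applies to every policy. Take $N$ blocks of length $B=\lfloor T/N\rfloor$. In each block draw $\theta=\pm\eta$ independently and uniformly, where $\eta=\min\{\epsilon,B^{-1/4}/2\}$. Keep the last value until the end.

Condition on the history before a block. Let $\mathbb P_\pm$ be the two laws of the block and $r_\pm$ the two expected regrets in it. The divergence between two $\pm1$ variables with means in $[-1/2,1/2]$ is at most $4/3$ times the squared difference of the means. Hence
$$
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\tfrac43\eta^2\,\mathbb E_+\sum_tx_t(1)^2\le\tfrac43\eta^2(8r_++2B\eta^2).
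$$
If $r_+\le B\eta^2/2$, this is at most $1/2$. Pinsker's inequality then gives $\mathbb P_+(x_t(1)\le0)+\mathbb P_-(x_t(1)>0)\ge1/2$ in every period of the block. So in all cases $r_++r_-\ge B\eta^2/8$. The average regret is therefore at least $NB\eta^2/16\ge c\Gamma_0$.

*Step 2: rare short changes.* If $\epsilon<2\delta$, then $\Gamma\le2\Gamma_0$. If $\Gamma<4N\epsilon^2$, then $\Gamma\le4\Gamma_0$. So we may assume that $\epsilon\ge2\delta$ and that $B:=\lfloor\Gamma/(4N\epsilon^2)\rfloor\ge1$. By the definition of $\Gamma$,
$$
B\le\frac T{4N},\qquad B\epsilon^2\delta^2\le1,\qquad\frac{N^2B^3\epsilon^4\delta^2R}{T^2}\le\frac1{64}.\tag{14}
$$

Place $M=\lfloor T/(2B)\rfloor$ blocks of length $B$ at the end of the horizon. Put $\pi=N/(4M)$, so that $\pi\le\min\{1/4,NB/T\}$. Before the blocks, let $\theta_t=0$. In each block independently, let $\theta$ equal $\epsilon$, $-\epsilon$ or $0$ with probabilities $\pi/2$, $\pi/2$ and $1-\pi$.

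Modify the policy as follows. The first time after $T/2$ that it proposes an action of norm above $\delta$, it plays $0$ instead, and it plays $0$ from then on. Let $\mathcal A$ be the event that this never happens. On $\mathcal A$ the two policies agree.

Let $\mathbb P_0$ and $\bar{\mathbb P}$ be the laws of the modified policy's history, including its random seed, under $\phi_0$ and under the random sequence. Then $\mathbb P_0(\mathcal A)\ge1/2$ and $\mathbb E_0\sum_{t\le T}\|x_t\|^2\le4R$.

*Step 3: the changes go unnoticed.* Number the periods of one block $1,\dots,B$. The likelihood ratios of $\theta=\pm\epsilon$ to $\theta=0$ within the block are
$$
\lambda_t^\pm=\prod_{s\le t}(1\pm\zeta_s),\qquad\zeta_s=\frac{\epsilon\,y_sx_s(1)}{2(1+y_s\phi_0(x_s))}.
$$
Under $\mathbb P_0$, given the past and $x_s$, the variable $\zeta_s$ has mean zero and variance
$$
\gamma_s=\frac{\epsilon^2x_s(1)^2}{4(1-\phi_0(x_s)^2)}\le\frac{\epsilon^2\|x_s\|^2}3\le\frac\mu B,\qquad\text{where }\mu=\frac{B\epsilon^2\delta^2}3\le\frac13 .
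$$

Put $\alpha_t=(\lambda_t^++\lambda_t^-)/2-1$ and $\psi_t=(\lambda_t^+-\lambda_t^-)/2$. Then
$$
\alpha_t=\alpha_{t-1}+\zeta_t\psi_{t-1},\qquad\psi_t=\psi_{t-1}+\zeta_t(1+\alpha_{t-1}).
$$
Both are martingales started at zero, so their second moments are non-decreasing. Consequently,
$$
\mathbb E_0\alpha_B^2\le\mu\,\mathbb E_0\psi_B^2,\qquad\mathbb E_0\psi_B^2\le2\,\mathbb E_0\sum_s\gamma_s+2\mu\,\mathbb E_0\alpha_B^2 .
$$
Since $\mu\le1/3$, these give
$$
\mathbb E_0\alpha_B^2\le3\mu\,\mathbb E_0\sum_s\gamma_s\le\frac{B\epsilon^4\delta^2}3\,\mathbb E_0\sum_s\|x_s\|^2.\tag{15}
$$

The blocks draw their parameters independently, so $d\bar{\mathbb P}/d\mathbb P_0$ is the product over blocks of $1+\pi\alpha_B$. We have $\pi\alpha_B\ge-1/4$, and $-\ln(1+x)\le-x+x^2$ for $x\ge-1/4$. Using $\mathbb E_0\alpha_B=0$, (15) and (14), we get
$$
\mathrm{KL}(\mathbb P_0\|\bar{\mathbb P})\le\frac43\pi^2B\epsilon^4\delta^2R\le\frac1{48}.
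$$
By Pinsker's inequality, $\bar{\mathbb P}(\mathcal A)\ge3/8$.

*Step 4: the changes are costly.* The number of blocks with $\theta\ne0$ is binomial with mean $N/4$. By Chebyshev's inequality, it lies in $[N/8,3N/8]$ with probability at least $1-16/N\ge7/8$. With probability at least $1/4$, both this event and $\mathcal A$ occur.

In that case the sequence belongs to $\mathcal F(N,\epsilon)$. Moreover, the original policy loses at least $(\epsilon-\delta)^2/4\ge\epsilon^2/16$ in each of at least $NB/8$ periods. Hence some fixed sequence in $\mathcal F(N,\epsilon)$ has
$$
R_T\ge NB\epsilon^2/512\ge\Gamma/4096.\qquad\square
$$

**Corollary 2.** For $p\in\{0,1,2\}$, no $p$-adaptive policy on the unit ball converges at a rate $t^{-a}$ with $a>a_p$. This holds already for sequences of the functions $\phi_\theta$.

*Proof.* Suppose such a policy exists, and fix $b$ with $a_p<b<\min\{a,3/8\}$. For large $T$, Theorem 2 applies with $\delta=T^{-b}$ and $R=T^{1/2+o(1)}$. Take $\epsilon=1/2$ and $N=\lceil T^{3/4-2b}\rceil$. We obtain a sequence with $R_T\ge T^{3/4-o(1)}$.

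On this sequence $S_T$, $P_T$ and $V_T$ are all at most $N$. So adaptivity gives
$$
R_T\le T^{o(1)}\big(\sqrt T+T^{1-\beta_p(1/4+2b)}\big).
$$
Since $\beta_p(1/4+2a_p)=1/4$ and $b>a_p$, both exponents are below $3/4$. This is a contradiction. $\square$

**Remark 2.** The trade-off concerns convergence of sample paths, and it disappears for convergence in mean square. In a stationary environment no test fails on the good event, and a tester's perturbation has mean square $q\rho^2=h^2$. The proof of Theorem 1(1) therefore gives $\mathbb E\|x_t-x^*\|^2=\tilde O(d/\sqrt t)$ for every $a$, including values at which the policy adapts to all three measures.

## 5. Concluding remarks

Large recurring perturbations are not needed to adapt to non-stationarity when the objectives are smooth and strongly concave. A single policy converging at rate $t^{-1/8}$ adapts to $S_T$, $P_T$ and $V_T$ simultaneously. Any faster rate loses adaptivity to $S_T$, and a rate faster than $t^{-3/16}$ also loses it for $P_T$. Adaptivity to $V_T$ survives up to the minimax rate $t^{-1/4}$.

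We have not optimized the logarithmic factors, and Theorem 2 does not address the dependence on $d$. A further question concerns concave objectives with a kink at the maximizer. There a probe of radius $\rho$ costs order $\rho$ rather than $\rho^2$, so small probes yield less information per unit of regret than large ones. Our upper bound does not apply to that case, and we leave open which convergence rates are compatible with adaptivity there.
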